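# A Short Proof for the Least-core and Nucleolus of Threshold Cardinality Matching Games on Bipartite Graphs and Graphs with a Perfect Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a threshold cardinality matching game (TCMG), the players are the vertices of a graph, and a coalition wins if it contains $T$ disjoint edges. Suppose that the graph is bipartite or has a perfect matching, and let $v^*$ be the size of a maximum matching. Fang, Li, Sun, Zhang and Zhang proved that the least-core value is $T/v^*-1$, that the least-core and the nucleolus are the same for all thresholds $1\le T<v^*$, and that the nucleolus can be computed in polynomial time. We give a short proof that treats both classes of graphs at once. It compares two imputations by the smallest excess of a coalition that prefers one to the other. On the least-core, changing $T$ within this range only adds a constant to that quantity, so the nucleolus cannot change. Linear programming is needed only for the algorithm.

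## 1 Introduction

When a group of agents earns a profit together, there may be no way to divide it that satisfies every subgroup. The *least-core* and the *nucleolus* are two standard answers to this difficulty. The least-core consists of the divisions that treat the least satisfied coalition as well as possible. The nucleolus [16] goes on to the second least satisfied coalition, then the third, and so on, until one division is left.

Both concepts are defined by exponentially many conditions. The usual way to find the nucleolus is to solve a sequence of linear programs, each of which fixes the payoffs of further coalitions [13, 14]. Structural results are often proved by following this sequence and determining which coalitions are fixed at each step.

Matching games, in which a coalition earns the value of its best matching, are well understood in this respect. The bipartite case goes back to Shapley and Shubik [18], and Solymosi and Raghavan [19] computed its nucleolus in polynomial time. Polynomial algorithms were later given by Kern and Paulusma [10] for unweighted graphs, by Biró, Kern and Paulusma [3] for games with a nonempty core, and by Könemann, Pashkovich and Toth [11] in general. See [2] for a survey.

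Aziz, Brandt and Harrenstein [1] studied threshold versions of these games and proved hardness results for weighted graphs. Fang, Li, Sun, Zhang and Zhang [8] took up the unweighted version, the *threshold cardinality matching game* (TCMG). Their main result [8, Theorems 4 and 5] concerns graphs with a perfect matching and bipartite graphs. It determines the least-core value, and shows that the least-core and the nucleolus do not depend on the threshold when the core is empty. A polynomial time algorithm for the nucleolus follows.

Their proof is the only one we know of. It constructs a dual solution of the least-core program and applies complementary slackness. It then rewrites the exponentially large sequential programs by examining the order in which winning and losing coalitions become fixed.

In this paper we prove the same result without duality and without analysing those programs. The least-core is found by averaging over one maximum matching. For the nucleolus we consider just two imputations $x$ and $y$, and the smallest excess at $x$ of a coalition that prefers $y$. If both lie in the least-core and the core is empty, this number depends on the threshold only through an additive constant (Lemma 2). It follows at once that the nucleolus does not depend on the threshold. The only property of the graph that we use is that a certain polytope $P$ is nonempty, so one proof serves for both classes.

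Several ingredients are borrowed. The comparison of two imputations (Lemma 1) is a strict form of Osborne and Rubinstein's description of the nucleolus by objections and counterobjections [15, Section 14.3]. Its proof is the usual midpoint argument for uniqueness. Splitting a coalition into small parts is the idea behind Huberman's essential coalitions [9]. Both splitting and padding with matching edges appear in [8]. Our contribution is the identity in Lemma 2 and its use in place of the sequential programs. We use no result of [8].

Section 2 gives the definitions and the comparison lemma. Sections 3 and 4 treat the least-core and the nucleolus when $P\ne\emptyset$. Section 5 deduces the theorem of Fang et al. and shows that its restriction on the threshold is necessary.

## 2 Preliminary and Definition

### 2.1 Cooperative Game Theory

Let $\Gamma=(N,v)$ be a cooperative game, where $v:2^N\to\mathbb R$ and $v(\emptyset)=0$. Write $x(S)=\sum_{i\in S}x_i$. An *imputation* is a vector $x$ with $x(N)=v(N)$ and $x_i\ge v(\{i\})$ for all $i$. We assume that one exists. The *excess* of a coalition $S$ at $x$ is $e(x,S)=x(S)-v(S)$.

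The *least-core* $\mathcal{LC}(\Gamma)$ is the set of imputations that maximize $\min_{S\subseteq N}e(x,S)$, and the maximum is its *value*. As in [8], the value is at most $0$. It equals $0$ exactly when the *core*, the set of imputations with no negative excess, is nonempty.

Let $\theta(x)$ list the excesses of all coalitions other than $\emptyset$ and $N$ in nondecreasing order. Schmeidler [16] proved that exactly one imputation maximizes $\theta$ lexicographically. This is the *nucleolus* $\eta(\Gamma)$. It maximizes the smallest excess, so it lies in $\mathcal{LC}(\Gamma)$.

For distinct imputations $x$ and $y$, define
$$m(x,y)=\min\{e(x,S): x(S)<y(S)\}.$$
Since $x(N)=y(N)$, the coalitions in this minimum include a singleton, and they include neither $\emptyset$ nor $N$.

**Lemma 1.** *If $x=\eta(\Gamma)$ and $y\neq x$ is an imputation, then $m(y,x)<m(x,y)$.*

*Proof.* Let $c=m(x,y)$ and $z=(x+y)/2$, and suppose that $m(y,x)\ge c$. A coalition with $x(S)=y(S)$ has the same excess at $z$ as at $x$. Every other coalition has two different excesses at $x$ and $y$, both at least $c$, so its excess at $z$ is greater than $c$. One of these coalitions has excess exactly $c$ at $x$. Hence $\theta(z)$ and $\theta(x)$ have the same entries below $c$, and $\theta(z)$ has fewer entries equal to $c$. So $\theta(z)$ is lexicographically larger than $\theta(x)$, a contradiction. ∎

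### 2.2 Threshold Cardinality Matching Games

Let $G=(V,E)$ be a simple graph with $n$ vertices. We regard each edge as a coalition of two players. Fix a maximum matching $M$ and let $v^*=|M|$.

For an integer $1\le T\le v^*$, the TCMG $\Gamma^T$ has player set $V$. A coalition $S$ is *winning*, with value $1$, if it contains $T$ disjoint edges. Otherwise it is *losing*, with value $0$. For every $T$, the imputations are the vectors $x\ge0$ with $x(V)=1$. We write $e_T$ and $m_T$ for the functions $e$ and $m$ of $\Gamma^T$, and we set
$$\varepsilon_T=\frac{T}{v^*}-1\le 0.$$

Call a coalition *basic* if it is an edge or a singleton. The *slack* of a basic coalition $a$ is
$$s(x,a)=\begin{cases}x(a)-1/v^* & \text{if $a$ is an edge,}\\ x(a) & \text{if $a$ is a singleton.}\end{cases}$$
Define
$$P=\{x\in\mathbb R^V: x(V)=1\text{ and } s(x,a)\ge 0\text{ for every basic } a\}.$$
Neither the slacks nor $P$ depend on $T$. Every $x\in P$ pays exactly $1/v^*$ to each edge of $M$, because these $v^*$ edges are disjoint and each receives at least $1/v^*$.

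## 3 Least-core of TCMG

Two operations relate excesses to slacks.

**Splitting.** Partition a winning coalition $S$ into $T$ edges and the remaining singletons. Partition a losing coalition $S$ into singletons. The slacks of the parts add up to $e_T(x,S)-\varepsilon_T$ in the first case and to $e_T(x,S)$ in the second. Since $\varepsilon_T\le0$, in both cases
$$e_T(x,S)\ \ge\ \varepsilon_T+\sum_{a\text{ part of }S}s(x,a). \tag{1}$$

**Padding.** Let $T<v^*$ and let $a$ be basic. If $a$ is an edge, it is disjoint from at least $v^*-2\ge T-1$ edges of $M$, and we add $T-1$ of them to $a$. If $a$ is a singleton, it is disjoint from at least $v^*-1\ge T$ edges of $M$, and we add $T$ of them. The result is a winning coalition $\hat a$. For every $x$ that pays $1/v^*$ to each edge of $M$,
$$e_T(x,\hat a)=\varepsilon_T+s(x,a). \tag{2}$$

**Theorem 1.** *Suppose $P\neq\emptyset$. Then*

1. *for $1\le T\le v^*$, the value of $\mathcal{LC}(\Gamma^T)$ is $\varepsilon_T$;*
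2. *for $1\le T<v^*$, we have $\mathcal{LC}(\Gamma^T)=P$.*

*Proof.* 1. Let $x$ be any imputation. Let $\alpha$ be the average payoff of the $T$ lowest paid edges of $M$, and let $\beta$ be the average payoff of all edges of $M$. Then $\alpha\le\beta\le 1/v^*$, so these $T$ edges form a winning coalition of excess $T\alpha-1\le\varepsilon_T$. On the other hand, (1) shows that every excess at a point of $P$ is at least $\varepsilon_T$. Hence the value is $\varepsilon_T$, and $P\subseteq\mathcal{LC}(\Gamma^T)$.

2. If $x\in\mathcal{LC}(\Gamma^T)$, then $T\alpha-1\ge\varepsilon_T$, so $\alpha=\beta=1/v^*$. Since $T<v^*$, the two averages agree only if all edges of $M$ are paid equally. Thus each receives $1/v^*$, and (2) gives $s(x,a)\ge0$ for every basic $a$. So $x\in P$. ∎

In particular, when $P\ne\emptyset$, the core of $\Gamma^T$ is empty exactly when $T<v^*$.

## 4 Nucleolus of TCMG

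### 4.1 Independence of the Threshold

For distinct $x,y\in P$, define
$$\mu(x,y)=\min\{s(x,a): a\text{ is basic and } x(a)<y(a)\}.$$
This quantity does not depend on $T$.

**Lemma 2.** *If $1\le T<v^*$ and $x,y\in P$ are distinct, then $m_T(x,y)=\varepsilon_T+\mu(x,y)$.*

*Proof.* Suppose $x(S)<y(S)$, and split $S$. Some part $a$ has $x(a)<y(a)$, and all slacks at $x$ are nonnegative. So (1) gives $e_T(x,S)\ge\varepsilon_T+\mu(x,y)$.

Conversely, let $a$ attain $\mu(x,y)$. Applying (2) to both $x$ and $y$ gives $x(\hat a)<y(\hat a)$ and $e_T(x,\hat a)=\varepsilon_T+\mu(x,y)$. ∎

**Theorem 2.** *If $P\ne\emptyset$ and $1\le T<v^*$, then $\eta(\Gamma^T)=\eta(\Gamma^1)$.*

*Proof.* By Theorem 1, both $x=\eta(\Gamma^T)$ and $y=\eta(\Gamma^1)$ lie in $P$. Suppose $x\ne y$. Lemmas 1 and 2 give $\mu(y,x)<\mu(x,y)$ when applied to $\Gamma^T$, and $\mu(x,y)<\mu(y,x)$ when applied to $\Gamma^1$. This is a contradiction. ∎

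### 4.2 Computing the Nucleolus

It remains to run the standard scheme of [13, 14] on the $n+|E|$ slacks. We include its verification for completeness. We use the facts that maximum matchings [5] and optimal solutions of rational linear programs [17] can be found in polynomial time.

**Theorem 3.** *If $P\neq\emptyset$ and $1\le T\le v^*$, then $\eta=\eta(\Gamma^T)$ can be computed in time polynomial in $n$.*

*Proof.* **Case 1: $T<v^*$.** We maintain a polytope $Q$ with $\eta\in Q\subseteq P$, starting from $Q=P$. Find the set $A$ of basic coalitions whose slack is not constant on $Q$, by minimizing and maximizing each slack. If $A=\emptyset$, every coordinate is constant and $Q=\{\eta\}$. Otherwise let $(y,t^*)$ be an optimal solution of
$$\max\{t: x\in Q,\ s(x,a)\ge t\text{ for all }a\in A\},$$
and repeat with $Q'=\{x\in Q: s(x,a)\ge t^*\text{ for all }a\in A\}$ in place of $Q$.

Suppose that $\eta\notin Q'$. Then $s(\eta,a)<t^*\le s(y,a)$ for some $a\in A$, so $\mu(\eta,y)<t^*$. Every basic coalition paid differently by $y$ and $\eta$ belongs to $A$, so $\mu(y,\eta)\ge t^*$. This contradicts Lemmas 1 and 2. Hence $\eta\in Q'$.

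Some $a\in A$ has slack $t^*$ throughout $Q'$. Otherwise we could choose for each $a\in A$ a point of $Q'$ where its slack exceeds $t^*$, and the average of these points would improve on $t^*$. Therefore $\dim Q'<\dim Q$, and there are at most $n$ rounds.

Every program has polynomially many constraints, at most $n+1$ variables, and a constraint matrix with entries $0,\pm1$. We have $0\le t^*\le 1$, and by Cramer's rule each round multiplies the common denominator of the right-hand sides by at most $(n+1)!$. So all the programs have polynomial size.

**Case 2: $T=v^*$.** This is the known case of a simple game with a nonempty core [6, 15]. Call $i$ a *veto player* if $V\setminus\{i\}$ is losing. By Theorem 1, no excess at $\eta$ is negative. So if $i$ is not a veto player, then $\eta(V\setminus\{i\})\ge1$ and $\eta_i=0$. Every winning coalition contains all veto players, so exchanging two of them preserves the game, and hence preserves its unique nucleolus. Thus $\eta$ divides the profit equally among the veto players. They can be found with $n$ maximum matching computations. ∎

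## 5 TCMG on Graphs with a Perfect Matching and on Bipartite Graphs

We now obtain the theorem of Fang et al.

**Theorem 4.** *Suppose that $G$ has a perfect matching or is bipartite, and let $1\le T\le v^*$. Then*

1. *the value of $\mathcal{LC}(\Gamma^T)$ is $\frac{2T}{n'}-1$, where $n'=2v^*$ is the number of vertices covered by a maximum matching;*
2. *$\mathcal{LC}(\Gamma^T)=\mathcal{LC}(\Gamma^1)$ if the core of $\Gamma^T$ is empty, that is, if $T<v^*$;*
3. *$\eta(\Gamma^T)=\eta(\Gamma^1)$ under the same condition;*
4. *$\eta(\Gamma^T)$ can be computed in polynomial time.*

*Proof.* By Theorems 1–3, it suffices to find a point of $P$. If $G$ has a perfect matching, pay $1/n$ to every vertex. If $G$ is bipartite, König's theorem [12] states that some set $C$ of $v^*$ vertices meets every edge. Pay $1/v^*$ to each vertex of $C$ and $0$ to the others. ∎

For completeness, here is the textbook construction of $C$. Let $L$ and $R$ be the two sides of $G$, and let $Z$ be the set of vertices reachable by $M$-alternating paths from unmatched vertices of $L$. No edge joins $L\cap Z$ to $R\setminus Z$, so $C=(L\setminus Z)\cup(R\cap Z)$ meets every edge. Every vertex of $C$ is matched, as $M$ has no augmenting path. Each edge of $M$ has both ends or neither end in $Z$, and so exactly one end in $C$. Hence $|C|=v^*$.

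**Remark 1 (the threshold $T=v^*$).** Section 5 of the arXiv version of [8] announces the range $1\le T\le v^*$, while the duality theorem used there assumes an empty core. That assumption cannot be dropped from statements 2 and 3.

Take the path $1-2-3-4$, which is bipartite and has a perfect matching, and let $T=v^*=2$. Only $V$ is winning. So every imputation lies in $\mathcal{LC}(\Gamma^2)$, and $\eta(\Gamma^2)$ is $u=(\frac14,\frac14,\frac14,\frac14)$. However, $(1,0,0,0)\notin P=\mathcal{LC}(\Gamma^1)$. Moreover, $u$ and $y=(\frac16,\frac13,\frac13,\frac16)$ lie in $P$, with $\mu(u,y)=0$ and $\mu(y,u)=\frac16$. By Lemmas 1 and 2, $u\neq\eta(\Gamma^1)$.

**Remark 2 (the common nucleolus).** Suppose $P\neq\emptyset$. Let $\Gamma^\circ$ be the ordinary matching game scaled by $1/v^*$, in which the value of $S$ is the size of a maximum matching of $G[S]$ divided by $v^*$. In this game the excess of a basic coalition is its slack. Splitting $S$ into a maximum matching and singletons writes its excess as the sum of the slacks of the parts. So the core of $\Gamma^\circ$ is $P$, as is known from [4], and its function $m$ equals $\mu$ on $P$.

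The proof of Theorem 2 now gives $\eta(\Gamma^T)=\eta(\Gamma^\circ)$ for $1\le T<v^*$. Biró, Kern and Paulusma [3] compute the nucleolus of a matching game with a nonempty core in $O(n^4)$ time, so the same bound holds for these TCMGs. Fang, Li, Shan and Sun [7] proved an analogous relation between path cooperative games and flow games, using sequential linear programs.

## 6 Conclusion

We have given a short proof of the theorem of Fang et al. on bipartite graphs and graphs with a perfect matching. Splitting and padding show that, on the least-core, changing the threshold within $1\le T<v^*$ only shifts the function $m_T$ by a constant. This leaves the nucleolus unchanged.

The argument applies to every graph with $P\ne\emptyset$, that is, to every graph whose ordinary matching game has a nonempty core. It does not address the remaining graphs, which are included in the conjecture of [8] on computing the nucleolus. It would also be interesting to know which other threshold games of [1] satisfy an identity like Lemma 2.
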